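\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\title[Regular equilibria in Stackelberg stopping games]{A short existence proof for regular equilibria\\ in Stackelberg stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Zhang and Zhou that the entropy-regularized Stackelberg stopping game has a randomized regular equilibrium. The hypotheses are theirs: discounted bounded Borel payoffs, and a Markov chain on a Polish space whose transition probabilities are dominated by one probability measure. As in their theorem, the equilibrium conditions hold at every state.

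We treat the leader's policy and the two value functions as independent unknowns, and update them by one explicit single-valued map. The map is affine in the policy and involves the values only through their one-step expectations. Its weak-* continuity therefore follows from dominated convergence, and the Schauder--Tychonoff theorem applies. The proof needs no best-response correspondence and no continuity of the infinite-horizon values in the policy.
\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game \cite{Dynkin} is played by two agents, either of whom may end it, with rewards determined by who does so and when. Most of the literature concerns Nash equilibria; see \cite{CLN} for randomized Markov equilibria in discrete time. Zhang and Zhou \cite{ZZ} proposed a sequential version, in which a leader (she) announces a stopping policy and a follower (he) optimizes against it. The leader's problem is then time inconsistent, and one looks for a policy from which she does not wish to deviate for a single period. If the follower always stops at his earliest optimal time, there may be no such Markov policy \cite[Proposition 3.17]{ZZ}. The main existence theorem of that paper, \cite[Theorem 3.26]{ZZ}, states that one does exist once an entropy term is added to the follower's objective, provided that the payoffs are bounded and discounted and the transition kernel is dominated. It is called a regular equilibrium.

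The proof in \cite{ZZ}, the only earlier one that we know of, takes the leader's policy as the sole unknown and has three main parts. The follower's continuation value is shown to be weak-* continuous in the policy, by truncating the horizon and inducting on it \cite[Proposition 3.21]{ZZ}. The same property is obtained for the leader's continuation value, by a series expansion and a second induction \cite[Proposition 3.24]{ZZ}. Finally, the leader's best-response correspondence is shown to have a closed graph, so that the infinite-dimensional Kakutani theorem applies.

In this paper, we prove the same theorem (Theorem~\ref{thm:main}) without any of these three parts. First, we let the value functions $v,w$ vary independently of the policy $p$. Only one-period quantities then enter the fixed-point problem, and $v,w$ are identified with the true values afterwards. Second, we replace the leader's best response by the update
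\begin{equation}\label{eq:update}
p\longmapsto \frac{p+\Delta^+}{1+|\Delta|},
\end{equation}
where $\Delta$ is her gain from stopping rather than continuing, computed from $v,w$. For given $\Delta$, the fixed points of \eqref{eq:update} are exactly her best responses. The update is also affine in $p$, which allows it to pass to weak-* limits. The whole continuity argument becomes the estimate \eqref{eq:continuity} below.

Both ideas have precedents in game theory. Fixed points over continuation values in the weak-* topology are used by Nowak and Raghavan \cite{NR} for correlated equilibria of stochastic games; see also He and Sun \cite{HS}. Those arguments are set-valued. Cao and Wang \cite{CW} use a single-valued map on auxiliary value functions for entropy-regularized time-inconsistent control, where the policy is a function of the value. That is not the case for our leader, whose objective is not regularized. Formula \eqref{eq:update} is a variant of Nash's map \cite{Nash}, which Deng et al.\ \cite{DLMWY} adapted to stochastic games with finitely many states. Nash's original formula is not weak-* continuous in general (Remark~\ref{rmk:nash}). From \cite{ZZ} we keep the weak-* topology, the splitting of a product behind their Lemma 3.20, and the correction on a null set in their Remark 3.25; we prove what we need of these. The verification step is the usual contraction argument of discounted dynamic programming \cite{Blackwell}.

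Our contribution is to combine these devices into a single continuous map. Beyond elementary measure theory, the proof uses only the compactness and metrizability of weak-* balls and the Schauder--Tychonoff theorem. We do not revisit the precommitment problem of \cite{ZZ}, nor the question of exact feedback equilibria on a general Polish space that is left open there.

Section~\ref{sec:game} describes the game and states the results. Section~\ref{sec:proof} contains the proofs.

\section{The Entropy-Regularized Stackelberg Stopping Game}\label{sec:game}

We recall the model of \cite[Section 3]{ZZ}. Let $(X_t)_{t\ge0}$ be a Markov chain with transition kernel $\Pi$ on a Polish space $\bX$, and write $\bE_x$ for expectation given $X_0=x$. Let $B(\bX)$ be the space of bounded Borel functions with the supremum norm, and put $\Pi u(x):=\int u(y)\Pi(x,dy)$. The leader is Player 1 and the follower is Player 2. Player $i$ has a discount factor $\delta_i\in(0,1)$ and Borel payoff functions $f_i,g_i,h_i:\bX\to\bR$. The two standing assumptions of \cite{ZZ} are in force throughout.

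\begin{assumption}\label{asp:mu}
There is a Borel probability measure $\mu$ on $\bX$ such that, for every $x\in\bX$, we have $\Pi(x,dy)=\pi(x,y)\mu(dy)$ with $\pi(x,\cdot)\in L^1(\mu)$.
\end{assumption}

\begin{assumption}\label{asp:K}
There is a constant $K$ such that $|f_i|,|g_i|,|h_i|\le K$ on $\bX$ for $i=1,2$.
\end{assumption}

Let $\cR_0$ be the set of Borel functions $\bX\to[0,1]$. A leader using $p\in\cR_0$ stops at state $x$ with probability $p(x)$. The follower sees her current action and uses a pair $(r,q)\in\cR_0^2$: he stops with probability $r(x)$ if she has stopped, and with probability $q(x)$ otherwise. Thus the stopping times are
\[
\tau:=\inf\{t\ge0: Y_t\le p(X_t)\},\qquad
\rho:=\inf\{t\ge0: Y'_t\le Q_t\},
\]
where $Q_t:=r(X_t)\one_{\{\tau\le t\}}+q(X_t)\one_{\{\tau>t\}}$, and the variables $Y_t,Y'_t$ are uniform on $[0,1]$ and independent of each other and of $X$. The expected payoffs are
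\begin{align*}
J_1(x,p,(r,q))&:=\bE_x\Big[\delta_1^{\tau\wedge\rho}\big(f_1(X_\tau)\one_{\{\tau<\rho\}}+g_1(X_\rho)\one_{\{\rho<\tau\}}+h_1(X_\tau)\one_{\{\tau=\rho<\infty\}}\big)\Big],\\
J_2(x,p,(r,q))&:=\bE_x\Big[\delta_2^{\tau\wedge\rho}\big(f_2(X_\rho)\one_{\{\rho<\tau\}}+g_2(X_\tau)\one_{\{\tau<\rho\}}+h_2(X_\tau)\one_{\{\tau=\rho<\infty\}}\big)\Big].
\end{align*}
For $p'\in\cR_0$, the policy $p'\oplus_1p$ uses $p'$ at time $0$ and $p$ afterwards. Its stopping times and payoffs are defined in the same way.

\subsection{The follower's problem}

Fix $\lambda>0$, and let $\cH(s):=-s\log s-(1-s)\log(1-s)\in[0,\log2]$ for $s\in[0,1]$, with $0\log0=0$. The follower's regularized objective and value are
\begin{align*}
J_2^\lambda(x,p,(r,q))&:=J_2(x,p,(r,q))+\lambda\,\bE_x\Big[\sum_{t=0}^{\tau\wedge\rho}\delta_2^t\,\cH(Q_t)\Big],\\
W^\lambda(x,p)&:=\sup_{(r,q)\in\cR_0^2}J_2^\lambda(x,p,(r,q)).
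\end{align*}
In one period, his choice between rewards $a,b\in\bR$ has the value and the maximizer
\begin{equation}\label{eq:logit}
L(a,b):=\max_{s\in[0,1]}\{sa+(1-s)b+\lambda\cH(s)\},\qquad
\sigma(a,b):=\frac1{1+e^{(b-a)/\lambda}}.
\end{equation}
Indeed, the expression in braces is concave in $s$, and its derivative $a-b+\lambda\log\frac{1-s}{s}$ vanishes at $s=\sigma(a,b)$. Both $\sigma$ and $L$ are continuous, and
\begin{equation}\label{eq:Lbound}
|L(a,b)|\le\max\{|a|,|b|\}+\lambda\log2.
\end{equation}
The follower's \emph{logit response} to $p$ is the pair
\begin{equation}\label{eq:response}
r^{*,\lambda}:=\sigma(h_2,g_2),\qquad q^{*,\lambda}(p):=\sigma\big(f_2,\delta_2\Pi W^\lambda(\cdot,p)\big).
\end{equation}
We will need \eqref{eq:response} only for the policy that we construct. For that policy, the proof shows that $W^\lambda(\cdot,p)$ is Borel and that \eqref{eq:response} is optimal.

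\subsection{The leader's problem}

The equilibrium notion is that of \cite[Definition 3.8]{ZZ}.

\begin{definition}[\textbf{Regular Equilibrium}]\label{def:regular}
A policy $p\in\cR_0$, with logit response $(r,q)=(r^{*,\lambda},q^{*,\lambda}(p))$, is a randomized regular equilibrium if, for all $x\in\bX$ and $p',r',q'\in\cR_0$,
\begin{align}
J_2^\lambda(x,p,(r,q))&\ge J_2^\lambda(x,p,(r',q')),\label{eq:follower}\\
J_1(x,p,(r,q))&\ge J_1(x,p'\oplus_1p,(r,q)).\label{eq:leader}
\end{align}
\end{definition}

To find one, take arbitrary $v,w\in B(\bX)$, regarded as the next-period values of the leader and the follower, and set
\begin{equation}\label{eq:onestep}
\begin{aligned}
r&:=\sigma(h_2,g_2),& V_S&:=rh_1+(1-r)f_1,& W_S&:=L(h_2,g_2),\\
q&:=\sigma(f_2,\delta_2\Pi w),\quad& V_C&:=qg_1+(1-q)\delta_1\Pi v,\quad& W_C&:=L(f_2,\delta_2\Pi w).
\end{aligned}
\end{equation}
The first row describes a period in which the leader stops, and the second a period in which she continues. These six functions are bounded and Borel. They do not involve $p$, and they depend on $(v,w)$ only through $(\Pi v,\Pi w)$.

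\begin{proposition}\label{prop:system}
Let Assumptions~\ref{asp:mu} and~\ref{asp:K} hold, and let $\lambda>0$. There exist $p\in\cR_0$ and $v,w\in B(\bX)$ such that, at every point of $\bX$,
\begin{equation}\label{eq:system}
v=pV_S+(1-p)V_C=\max\{V_S,V_C\},\qquad w=pW_S+(1-p)W_C.
\end{equation}
\end{proposition}

We will check that any solution of \eqref{eq:system} gives an equilibrium. This yields \cite[Theorem 3.26]{ZZ}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:mu} and~\ref{asp:K} hold. For every $\lambda>0$, the regularized game has a randomized regular equilibrium $p\in\cR_0$. Moreover, its logit response maximizes $J_2^\lambda(x,p'\oplus_1p,\cdot)$ over $\cR_0^2$ for all $x\in\bX$ and $p'\in\cR_0$.
\end{theorem}

As in \cite[Proposition 3.27]{ZZ}, the existence of $\varepsilon$-equilibria for the unregularized game follows.

\begin{corollary}\label{cor:eps}
Let Assumptions~\ref{asp:mu} and~\ref{asp:K} hold. For every $\varepsilon>0$, there exist $p,r,q\in\cR_0$ such that, for all $x\in\bX$ and $p',r',q'\in\cR_0$, inequality \eqref{eq:leader} holds and
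\[
J_2(x,p'\oplus_1p,(r,q))\ge J_2(x,p'\oplus_1p,(r',q'))-\varepsilon.
\]
\end{corollary}

\section{Proof of Main Results}\label{sec:proof}

We use two textbook facts. Closed balls in the dual of a separable Banach space are weak-* compact and metrizable \cite[Theorems 3.15 and 3.16]{Rudin}. A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point (Schauder--Tychonoff, \cite[Theorem 5.28]{Rudin}).

\subsection{Solving the one-period system}

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Put $M:=(K+\lambda\log2)/(1-\delta_2)$ and
\[
\cC:=\{(p,v,w)\in L^\infty(\mu)^3:\ 0\le p\le1,\ |v|\le M,\ |w|\le M\quad\mu\text{-a.e.}\}.
\]
This is a product of three closed balls, and $L^1(\mu)$ is separable because $\bX$ is Polish. Hence $\cC$ is convex, weak-* compact and metrizable. By Assumption~\ref{asp:mu}, the $\mu$-classes of $v,w$ determine $\Pi v,\Pi w$, and so all the functions in \eqref{eq:onestep}, at \emph{every} point of $\bX$. With $\Delta:=V_S-V_C$ and $\Delta^+:=\max\{\Delta,0\}$, define
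\[
T(p,v,w):=\left(\frac{p+\Delta^+}{1+|\Delta|},\ \ pV_S+(1-p)V_C,\ \ pW_S+(1-p)W_C\right).
\]
The first component lies in $[0,1]$. Also $|V_S|,|V_C|\le M$, and \eqref{eq:Lbound} gives $|W_S|,|W_C|\le K+\delta_2M+\lambda\log2=M$. Thus $T$ maps $\cC$ into itself.

To prove continuity, let $(p_n,v_n,w_n)\to(p,v,w)$ weak-* in $\cC$. Testing against $\pi(x,\cdot)$ gives $\Pi v_n(x)\to\Pi v(x)$ and $\Pi w_n(x)\to\Pi w(x)$ for every $x$. Since $\sigma$ and $L$ are continuous, the corresponding functions $V_C,W_C,\Delta$ converge pointwise and are uniformly bounded. Each component of $T(p_n,v_n,w_n)$ therefore has the form $\alpha_np_n+\beta_n$, where $\alpha_n\to\alpha$ and $\beta_n\to\beta$ pointwise and boundedly, and $\alpha p+\beta$ is the same component of $T(p,v,w)$. For $\phi\in L^1(\mu)$,
\begin{equation}\label{eq:continuity}
\left|\int(\alpha_np_n+\beta_n-\alpha p-\beta)\phi\,d\mu\right|
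\le\int\big(|\alpha_n-\alpha|+|\beta_n-\beta|\big)|\phi|\,d\mu+\left|\int(p_n-p)\alpha\phi\,d\mu\right|.
\end{equation}
The first term on the right tends to zero by dominated convergence, and the second because $\alpha\phi\in L^1(\mu)$. So $T$ is continuous, and it has a fixed point $(p,v,w)\in\cC$.

The first component of the fixed-point equation reads $p|\Delta|=\Delta^+$. That is, up to a $\mu$-null set,
\[
p=1\ \text{ on }\{\Delta>0\},\qquad p=0\ \text{ on }\{\Delta<0\}.
\]
Choose a representative $p\in\cR_0$ for which this holds everywhere. By the other two components, we may take the bounded Borel functions $pV_S+(1-p)V_C$ and $pW_S+(1-p)W_C$ as the representatives of $v$ and $w$. The choice of representatives does not affect \eqref{eq:onestep}, so \eqref{eq:system} holds at every point.
\end{proof}

\begin{remark}\label{rmk:nash}
The exact form of \eqref{eq:update} matters. Nash's map \cite{Nash} compares each action with the current mixture, rather than with the other action, and would give
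\[
p\longmapsto\frac{p+(1-p)\Delta^+}{1+(1-p)\Delta^++p(-\Delta)^+}.
\]
For $\Delta\equiv1$ this is $1/(2-p)$. If $\mu$ is Lebesgue measure on $[0,1]$ and $p_n(x)$ is the $n$th binary digit of $x$, then $p_n\to1/2$ weak-*, while $1/(2-p_n)\to3/4\ne2/3$.
\end{remark}

\subsection{Verification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For arbitrary $p,r,q\in\cR_0$, define operators on $B(\bX)$ by
\begin{align*}
G_1^{p,r,q}u&:=p\big[rh_1+(1-r)f_1\big]+(1-p)\big[qg_1+(1-q)\delta_1\Pi u\big],\\
G_2^{p,r,q}u&:=p\big[rh_2+(1-r)g_2+\lambda\cH(r)\big]+(1-p)\big[qf_2+(1-q)\delta_2\Pi u+\lambda\cH(q)\big].
\end{align*}
Each $G_i^{p,r,q}$ is order preserving and is a $\delta_i$-contraction. The payoffs are bounded and Borel in $x$, and conditioning on the first period gives, for $p'\in\cR_0$,
\begin{equation}\label{eq:markov}
\begin{aligned}
J_1(\cdot,p'\oplus_1p,(r,q))&=G_1^{p',r,q}J_1(\cdot,p,(r,q)),\\
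J_2^\lambda(\cdot,p'\oplus_1p,(r,q))&=G_2^{p',r,q}J_2^\lambda(\cdot,p,(r,q)).
\end{aligned}
\end{equation}
The case $p'=p$ shows that $J_1(\cdot,p,(r,q))$ and $J_2^\lambda(\cdot,p,(r,q))$ are the unique fixed points of $G_1^{p,r,q}$ and $G_2^{p,r,q}$.

Now take $(p,v,w)$ from Proposition~\ref{prop:system} and $(r,q)$ from \eqref{eq:onestep}. By \eqref{eq:logit} and \eqref{eq:onestep}, for all $p',r',q'\in\cR_0$,
\begin{equation}\label{eq:compare}
G_1^{p',r,q}v=p'V_S+(1-p')V_C,\qquad
G_2^{p',r',q'}w\le G_2^{p',r,q}w=p'W_S+(1-p')W_C.
\end{equation}
Setting $p'=p$ and using \eqref{eq:system}, we get $G_1^{p,r,q}v=v$ and $G_2^{p,r',q'}w\le G_2^{p,r,q}w=w$. Therefore $v=J_1(\cdot,p,(r,q))$ and
\[
J_2^\lambda(\cdot,p,(r',q'))=\lim_{n\to\infty}\big(G_2^{p,r',q'}\big)^nw\le w=J_2^\lambda(\cdot,p,(r,q)).
\]
This is \eqref{eq:follower}. It also shows that $W^\lambda(\cdot,p)=w$, so that $(r,q)$ is the logit response \eqref{eq:response}. Finally, \eqref{eq:markov}, \eqref{eq:compare} and \eqref{eq:system} give, everywhere on $\bX$,
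\begin{align*}
J_1(\cdot,p'\oplus_1p,(r,q))&=p'V_S+(1-p')V_C\le\max\{V_S,V_C\}=J_1(\cdot,p,(r,q)),\\
J_2^\lambda(\cdot,p'\oplus_1p,(r',q'))&\le G_2^{p',r',q'}w\le G_2^{p',r,q}w=J_2^\lambda(\cdot,p'\oplus_1p,(r,q)).
\end{align*}
The first line is \eqref{eq:leader}, and the second is the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
For all policies, $0\le J_2^\lambda-J_2\le\lambda\log2/(1-\delta_2)$. Apply Theorem~\ref{thm:main} with $\lambda=(1-\delta_2)\varepsilon/\log2$.
\end{proof}

\end{document}
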